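# A Short Proof of the Convergence Rate of Stochastic Low-Rank Newton Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Low-Rank Newton Descent (SLND) trains a linear classifier on $m$ examples, using one example per update. Bel Haj Ali, Barlaud and Nock showed that, under a Weak Separability Assumption with constant $\gamma$, a suitable step lowers the risk by at least $2\gamma^2\epsilon(1-\epsilon)/(mF''(0))$ for any $\epsilon\in(0,1)$. Here the loss $F$ has maximal curvature at the origin and nonzero slope at the chosen example, as the logistic and calibrated Hinge losses do. Their argument uses Legendre duality and Bregman divergences. We obtain the same theorem, with the same constants, by summing one scalar inequality over the examples. The idea is to fix in advance the total distance that the margins travel in one update. The order of the step size can then be read from its definition.

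## 1 Introduction

Training on large image collections calls for cheap iterations. SLND [1] keeps the cost of an iteration close to that of stochastic gradient descent by using a precomputed low-rank inverse Hessian. Its main guarantee, Theorem 2 of [1], holds under a Weak Separability Assumption (WSA). It gives a decrease of the risk at each iteration, a range for the step size, and a sufficient number of iterations.

Two approaches to this guarantee are available. The first, sketched in [1], writes the change in risk through Bregman divergences generated by the conjugate of the loss. It bounds these divergences by squares, applies the Cauchy–Schwarz inequality, and maximizes over an auxiliary variable. Two comparisons between the $\ell_1$ and $\ell_2$ norms then give the rate and the range of the step.

The second is the standard analysis of boosting as gradient descent [2, 3], which bounds a smooth risk by a Euclidean quadratic and derives the step from its minimizer. Adapting it to SLND is the shortest existing route that we know. It avoids duality, but leads to the same step as [1] and needs both norm comparisons.

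Our contribution is to choose a different step, adapted to the $\ell_1$ norm in which the WSA is stated. Specifically:

(i) under the hypotheses of [1], the rate follows by summing a Taylor inequality, with no duality, no Euclidean norm, no Cauchy–Schwarz inequality and no optimization over the step;

(ii) the step is by definition the lower end of the range given in [1], so that part of the theorem needs no estimate;

(iii) still under the WSA and with nonzero slope at the chosen example, the same sum gives a decrease of order $1/m$ for every calibrated loss, even one without a second derivative.

The ingredients are classical. Taylor expansion is a usual way to measure the progress of boosting [2, 4], and short prescribed steps appear in [5]. Descent in a norm suited to the problem is presented in [6, Section 3.1]. Choosing the step so that the remainder is a fixed fraction of the linear gain is a device from greedy convex optimization [7]. We claim only the use of these ideas to shorten the analysis of SLND.

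Section 2 describes the losses and Section 3 recalls the algorithm. Section 4 states the theorem and Section 5 concludes. The complete proof is in the Appendix.

## 2 Calibrated risks

SLND treats each class separately against the rest, and its convergence theorem concerns one such binary problem. We therefore fix examples $(x_j,y_j)\in\mathbb R^d\times\{-1,+1\}$, $j=1,\dots,m$. The risk of $w\in\mathbb R^d$ for a loss $F:\mathbb R\to\mathbb R$ is

$$
R(w)=\frac1m\sum_{j=1}^m F(y_jw^\top x_j). \tag{1}
$$

This is written $\varepsilon_F(w,\mathcal S)$ in [1]. There, a loss is called *calibrated* if it is convex and differentiable with $F'=f-1$, where $f:\mathbb R\to[0,1]$ is increasing and symmetric about $(0,1/2)$.

The convergence analysis of [1] is for losses that are twice differentiable and satisfy

$$
F''(z)\le F''(0)\quad\text{for all } z,\qquad F''(0)>0. \tag{2}
$$

The three losses named there all satisfy (2):

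| Loss | $F(z)$ | $F''(z)$ |
|---|---|---|
| logistic | $\ln(1+e^{-z})$ | $1/(2+e^z+e^{-z})$ |
| calibrated Hinge | $\max\{0,-z\}-\ln(2+\lvert z\rvert)$ | $1/(2+\lvert z\rvert)^2$ |
| squared | $(1-z)^2$ | $2$ |

For the first two, $-1<F'(z)<0$ for all $z$.

## 3 The SLND update

The algorithm starts from $w_0=0$ and uses a low-rank pseudo-inverse $\mathcal H^*$ of an estimated Hessian. At iteration $t$, define the *margin* and the *weight* of example $j$ by

$$
z_{tj}=y_jw_t^\top x_j,\qquad p_{tj}=-F'(z_{tj}).
$$

SLND draws an index $i_t$ and, with step size $\eta_t$, sets

$$
w_{t+1}=w_t+\eta_t\,y_{i_t}\,p_{ti_t}\,\mathcal H^*x_{i_t}. \tag{3}
$$

Put $s_{tj}=y_jx_j^\top\mathcal H^*x_{i_t}$. Taking the inner product of (3) with $y_jx_j$ gives

$$
z_{(t+1)j}=z_{tj}+\eta_t\,y_{i_t}\,p_{ti_t}\,s_{tj}. \tag{4}
$$

We use nothing else about $\mathcal H^*$ or about the way $i_t$ is drawn.

## 4 Convergence analysis

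### 4.1 The Weak Separability Assumption

Let $p_t,s_t\in\mathbb R^m$ have coordinates $p_{tj}$ and $s_{tj}$, and fix $\gamma>0$.

- **(WSA)** At iteration $t$, we have $s_t\ne0$ and
$$
|p_t^\top s_t|\ \ge\ \gamma\,\|s_t\|_1. \tag{5}
$$

This includes the one-sided condition $p_t^\top s_t\ge\gamma\|s_t\|_1$. In words, moving the margins along $s_t$ or $-s_t$ lowers the summed loss, to first order, by at least $\gamma$ per unit of total distance travelled.

We write $\sigma_t\in\{-1,+1\}$ for the sign of $p_t^\top s_t$, and $\mu_t=\|s_t\|_1/m$ for the average of the $|s_{tj}|$.

### 4.2 Convergence theorem

**Theorem 1** (Theorem 2 of [1], with an explicit step). *Let $F$ satisfy (2) and let $\epsilon\in(0,1)$. Suppose that the WSA holds at iteration $t$ and that $p_{ti_t}\neq0$, which is automatic for the logistic and calibrated Hinge losses. Then the step*

$$
\eta_t=\sigma_t\,y_{i_t}\,\frac{2(1-\epsilon)\gamma}{F''(0)\,p_{ti_t}\,\mu_t}\cdot\frac1m \tag{6}
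$$

*gives*

$$
R(w_{t+1})\ \le\ R(w_t)-\frac{2\gamma^2\epsilon(1-\epsilon)}{m\,F''(0)}. \tag{7}
$$

*If these hypotheses hold and (6) is used for $t=0,\dots,T-1$, then for any $F^\circ<F(0)$ we have $R(w_T)\le F^\circ$ whenever*

$$
T\ \ge\ \frac{(F(0)-F^\circ)\,F''(0)}{2\gamma^2\epsilon(1-\epsilon)}\;m. \tag{8}
$$

The step (6) is "in $\Omega(1/m)$ and $O(1/\sqrt m)$" in the sense of [1]. The appendix of [1] spells out this phrase as the following bounds on the magnitude of the step, for some $\gamma'\ge\gamma$:

$$
\frac{c_t}{m}\le|\eta_t|\le\frac{c_t}{\sqrt m},
\qquad
c_t=\frac{2(1-\epsilon)\gamma'}{F''(0)\,|p_{ti_t}|\,\mu_t}. \tag{9}
$$

Our step is the left endpoint, with $\gamma'=\gamma$. Like the step of [1], it carries a sign and depends on $p_{ti_t}\mu_t$. The remarks after the proof show that both features are unavoidable.

## 5 Conclusion

Under the WSA, the first-order gain of an SLND update is at least proportional to the total distance travelled by the margins. Fixing that distance makes the Taylor remainder at most a fraction $1-\epsilon$ of the guaranteed gain. For the losses treated in [1], this one choice gives the rate, the step size and the iteration count. As in [1], the result is conditional on the WSA holding for the examples actually drawn.

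## References

[1] W. Bel Haj Ali, M. Barlaud and R. Nock. *Minimizing Calibrated Loss using Stochastic Low-Rank Newton Descent for large scale image classification.* Report hal-00825414, 2013.

[2] L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. *Advances in Neural Information Processing Systems 12*, 512–518, 1999.

[3] A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. *ICML*, 2011. arXiv:1105.2054.

[4] R. Nock and Y. Mansour. How to boost any loss function. *NeurIPS*, 2024. arXiv:2407.02279.

[5] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics* 33(4), 1538–1579, 2005.

[6] J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. arXiv:1304.2338, 2013.

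[7] V. N. Temlyakov. Greedy expansions in convex optimization. arXiv:1206.0393, 2012.

## 6 Appendix: proof of Theorem 1

• **Movement of the margins.** Let $\delta=2(1-\epsilon)\gamma/F''(0)$. By (4) and (6), margin $j$ moves by $u_j=\delta\sigma_ts_{tj}/\|s_t\|_1$. Hence, using the WSA for the second relation,

$$
\sum_j|u_j|=\delta,\qquad \sum_jp_{tj}u_j\ge\gamma\delta. \tag{10}
$$

• **Decrease of the risk.** Taylor's formula, (2) and $|u_j|\le\delta$ give

$$
F(z_{tj}+u_j)-F(z_{tj})\ \le\ -p_{tj}u_j+\tfrac12F''(0)\,u_j^2\ \le\ -p_{tj}u_j+(1-\epsilon)\gamma\,|u_j|. \tag{11}
$$

Summing over $j$ and using (10),

$$
m\big(R(w_{t+1})-R(w_t)\big)\ \le\ -\gamma\delta+(1-\epsilon)\gamma\delta\ =\ -\epsilon\gamma\delta,
$$

which is (7). Since $R(w_0)=F(0)$, after $T$ such iterations we have $R(w_T)\le F(0)-T\epsilon\gamma\delta/m$. This is at most $F^\circ$ under (8). ∎

The remarks below are not needed for the proof.

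**Remarks on $\eta_t$.** Let $\gamma_t=|p_t^\top s_t|/\|s_t\|_1\ge\gamma$. The calculation in [1] produces (9) with $\gamma'=\gamma_t$. To match this value too, apply Theorem 1 at iteration $t$ with $\gamma_t$ in place of $\gamma$. The step is then the left endpoint of exactly that interval, and (7) still holds. The step in equation (23) of [1] has the same sign as (6) and is at least as long. It may lower the risk further on particular data, but the guarantee stated for it is (7).

Now let $F$ be convex, and let $\eta$ be any step achieving (7). Since $F$ lies above its tangents, (4) gives

$$
\frac{2\gamma^2\epsilon(1-\epsilon)}{mF''(0)}\ \le\ R(w_t)-R(w_{t+1})\ \le\ \eta\,\sigma_t\,y_{i_t}\,p_{ti_t}\,\mu_t\,\gamma_t .
$$

Thus $p_{ti_t}\ne0$ is necessary. This hypothesis is implicit in [1], where the step is also divided by $p_{ti_t}$. The same inequality says that $\eta/\eta_t\ge\epsilon\gamma/\gamma_t$, with $\eta_t$ given by (6), so the sign of the step is forced. For the logistic and calibrated Hinge losses we have $\gamma_t\le1$, so every successful step has magnitude at least $\epsilon\gamma|\eta_t|$. The factor $1/(p_{ti_t}\mu_t)$ therefore cannot be dropped.

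**Remark on other calibrated losses.** The proof uses (2) only to obtain the inequality between the two ends of (11). Let $F$ be any calibrated loss as defined in Section 2. Its derivative is monotone and bounded. It is also continuous, being the derivative of a differentiable convex function, and so it is uniformly continuous.

Choose $\delta>0$, depending only on $F$, $\gamma$ and $\epsilon$, such that $|F'(a)-F'(b)|\le(1-\epsilon)\gamma$ whenever $|a-b|\le\delta$. If the WSA holds and $p_{ti_t}\neq0$, the step $\eta_t=\sigma_ty_{i_t}\delta/(m\,p_{ti_t}\mu_t)$ again gives (10). The mean value theorem gives the inequality between the two ends of (11). The same sum then yields

$$
R(w_{t+1})\le R(w_t)-\frac{\epsilon\gamma\delta}{m}.
$$
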